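\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\aFI}{\overline{\mathsf{FI}}}
\newcommand{\Tm}{\mathsf{T}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of Stationarity for Picard Proximal Monte Carlo\\ via Relative Drift Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picard proximal Monte Carlo (PiX-MC) is a time-parallel Langevin sampler for imaging posteriors with learned score priors. Wei, Bell, Guo, Chen and Sun bounded its time-averaged relative Fisher information without assuming log-concavity. We give a shorter, self-contained proof. The idea is to measure the drift error against the drift that the algorithm actually applies. The proximal step and the Euler step each shift the point of evaluation by a multiple of this drift, so one triangle inequality controls both. The proof recovers the original theorem with constants that are no larger and on a wider range of parameters. It also covers the multi-block and annealed variants. Treating the Picard residual in the same way removes the moment assumption made for these variants, once a logarithmic number of refinements is used.
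\end{abstract}

\section{Introduction}

In computational imaging one observes $y=A(x)+\text{noise}$ and seeks the image $x\in\R^d$. The Bayesian answer is the posterior
\[
\pi\propto e^{-U},\qquad U=L+V,
\]
where $L$ is the negative log-likelihood and $V$ is the negative log-prior. Typically $L$ has a cheap proximal map, while $\nabla V$ is available only through a score network of accuracy $\delta$.

Wei et al.~\cite{wei} designed PiX-MC for this setting. It computes a Langevin trajectory with proximal parameter $\eta$, stepsize $\gamma$ and horizon $T$ by $K$ parallel Picard refinements. Their main result \cite[Theorem~1]{wei} states that, for small $\eta$ and $\gamma$, the laws $\mu_t$ of the interpolated output satisfy
\begin{equation}\label{eq:target}
\begin{aligned}
&\Big(\tfrac34-O(\eta^2)-O(\gamma^2)\Big)\frac1T\int_0^T\FI(\mu_t\|\pi)\,dt\\
&\qquad\le\frac{\KL(\mu_0\|\pi)}{T}+O(\eta^2)+O(\delta^2)+O(\gamma)+O(q^{2K-2})\big(1+\FI(\mu_0\|\pi)\big),
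\end{aligned}
\end{equation}
where $q<1$ is the Picard contraction factor.

Most of their proof estimates the error $e_t=\nabla U(X_t)-b_t$ between the ideal drift at the current point $X_t$ and the applied drift $b_t$. This estimate becomes short if $e_t$ is compared with $b_t$ itself, and nothing is squared until the end. The update rule gives directly
\begin{equation}\label{eq:idea}
|e_t|\le\delta+\kappa\,|b_t|+\beta\,\big|\text{Picard residual}+\text{Brownian increment}\big|,
\end{equation}
where $\beta$ is the smoothness constant and $\kappa=O(\eta+\gamma)$. Since $|b_t|\le|e_t|+|\nabla U(X_t)|$, this is a linear inequality that can be solved for $|e_t|$. We use it in three ways.
\begin{itemize}
\item We prove \eqref{eq:target} with explicit constants (Theorem~\ref{thm:single}). The result implies the detailed version in \cite{wei} term by term. Every tool is proved here, including the two standard inequalities that \cite{wei} quotes.
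\item We obtain the multi-block and annealed theorems of \cite{wei} from the same computation (Theorem~\ref{thm:multi}).
\item We show that the Picard residual can also be bounded in terms of the applied drift. This gives a multi-block guarantee with no stability assumption (Theorem~\ref{thm:free}).
\end{itemize}

\section{Background and Related Works}

We recall the stationarity criterion first, and then the existing analyses of Picard samplers.

\subsection{Stationarity in Fisher Information}

For a law $\mu$ with a weakly differentiable density $p$, the relative Fisher information is $\FI(\mu\|\pi)=\E_\mu|\nabla\log(p/\pi)|^2$. It is $+\infty$ for other laws. Balasubramanian et al.~\cite{bal} used its time average as a stationarity criterion for Langevin Monte Carlo. Their argument combines the entropy dissipation inequality of Vempala and Wibisono~\cite{vw} with a bound on $\E_\mu|\nabla U|^2$ due to Chewi et al.~\cite{chewi}. It was later extended to learned and annealed priors \cite{sun,sahin}. We keep these two classical inequalities (Lemmas~\ref{lem:grad} and~\ref{lem:entropy}) and change the error analysis that connects them to the algorithm.

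Allowing an error proportional to the size of the gradient is a familiar device in optimization; see Bertsekas and Tsitsiklis~\cite{bt}. Working with unsquared $L^2$ norms is likewise common in Wasserstein analyses of Langevin algorithms, such as~\cite{yu}.

\subsection{Picard Iteration for Parallel Sampling}

Shih et al.~\cite{shih} used Picard iteration to parallelize diffusion models. Anari, Chewi and Vuong~\cite{anari} analyzed Picard--Langevin sampling by interpolation under a log-Sobolev inequality. The factorial convergence of Picard iterates is classical; see \cite{yao} for a recent use in sampling.

The only proof of \eqref{eq:target} that we know is the one in \cite{wei}, which adapts \cite{anari}. It solves one implicit inequality to bound the proximal drift, and deduces an approximation bound for that drift. It then transfers $\nabla U$ twice from the previous Picard iterate to $X_t$, and solves a second implicit inequality for the distance between those two points. Nine auxiliary constants record these steps. We replace this chain by \eqref{eq:idea} and one application of Cauchy--Schwarz. The optimality identity for the proximal drift, its Lipschitz constant and the estimate of the first Picard increment follow \cite{wei,anari}, and are reproved below.

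\section{Method: Relative Drift Errors}

We write $|\cdot|$ for the Euclidean norm. For a random vector $Z$ and a process $(Z_t)$, put
\[
\|Z\|=(\E|Z|^2)^{1/2},\qquad \|Z\|_T=\Big(\frac1T\int_0^T\E|Z_t|^2\,dt\Big)^{1/2}.
\]

\subsection{The Proximal Drift and the Relative-Error Bound}

We work under the hypotheses of \cite[Assumptions 1--2]{wei}, omitting the weak convexity of $V$, which is not used.

\begin{assumption}\label{ass:pot}
The gradients $\nabla L$ and $\nabla V$ are Lipschitz with constants $\beta_L$ and $\beta_V$, the function $L+\frac{\alpha_L}{2}|\cdot|^2$ is convex, and $e^{-U}$ is integrable. We set $\beta=\beta_L+\beta_V$.
\end{assumption}

\begin{assumption}\label{ass:score}
The score $\Sm:\R^d\to\R^d$ is $L_\Sm$-Lipschitz, and $|\Sm-\nabla V|\le\delta$ everywhere.
\end{assumption}

Throughout, $\eta>0$ and $\eta\alpha_L<1$. Then $z\mapsto\frac12|z-v|^2+\eta L(z)$ has a unique minimizer $\prox_{\eta L}(v)$. The proximal drift is
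\[
\Tm(x)=\frac1\eta\Big(x-\prox_{\eta L}\big(x-\eta\Sm(x)\big)\Big).
\]

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{ass:pot}--\ref{ass:score}, the map $\Tm$ is Lipschitz with constant $\Lambda=L_\Sm+\beta_L\frac{1+\eta L_\Sm}{1-\eta\alpha_L}$, and for all $x,x'\in\R^d$,
\begin{equation}\label{eq:drift}
|\Tm(x)-\nabla U(x')|\le\delta+\eta\beta_L|\Tm(x)|+\beta|x'-x|.
\end{equation}
\end{lemma}

The next lemma turns a bound of this shape into a stationarity guarantee. It does not involve proximal maps or Picard iteration.

\begin{definition}\label{def:euler}
Let $X_0\sim\mu_0$, let $B$ be an independent Brownian motion, and let $T$ be a multiple of $\gamma>0$. An \emph{Euler process} is
\[
X_t=X_0-\int_0^tb_s\,ds+\sqrt2\,B_t,\qquad 0\le t\le T,
\]
where on each step $[n\gamma,(n+1)\gamma)$ the drift $b_t$ is constant in $t$, square-integrable, and determined by $X_0$ and $(B_s)_{s\le n\gamma}$. We write $\mu_t$ for the law of $X_t$, and
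\[
e_t=\nabla U(X_t)-b_t,\qquad \aFI=\frac1T\int_0^T\FI(\mu_t\|\pi)\,dt.
\]
\end{definition}

\begin{lemma}\label{lem:rel}
Let Assumption~\ref{ass:pot} hold. Suppose that an Euler process satisfies
\[
\|e\|_T\le\delta+\kappa\|b\|_T+\beta s
\]
for some numbers $\delta,s\ge0$ and $0\le\kappa\le\frac14$. Then
\[
\big(\tfrac34-9\kappa^2\big)\aFI\le\frac{\KL(\mu_0\|\pi)}{T}+18\kappa^2\beta d+4\delta^2+5\beta^2s^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}.

\subsection{PiX-MC: Algorithm Formulation and Convergence Analysis}

\paragraph{Algorithm formulation.}
Let $T=N\gamma$ and $x_0\sim\mu_0$. The Picard map acts on random trajectories $z=(z_0,\dots,z_N)$ by
\begin{equation}\label{eq:picard}
\Pm(z)_n=x_0-\gamma\sum_{i<n}\Tm(z_i)+\sqrt2\,B_{n\gamma}.
\end{equation}
PiX-MC starts from the constant trajectory $x^{(0)}\equiv x_0$ and computes $x^{(k)}=\Pm(x^{(k-1)})$ for $k=1,\dots,K$. The continuous interpolation of $x^{(K)}$ is, for $t=n\gamma+h$ with $0\le h<\gamma$,
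\begin{equation}\label{eq:interp}
X_t=x^{(K)}_n-h\,b_t+\sqrt2\,(B_t-B_{n\gamma}),\qquad b_t=\Tm\big(x_n^{(K-1)}\big).
\end{equation}

\paragraph{Convergence analysis.}
Define
\[
\kappa=\eta\beta_L+\gamma\beta,\qquad q=N\gamma\Lambda,\qquad \theta_k=\frac{q^k}{k!},\qquad D(z,z')=\max_{0\le n\le N}\|z_n-z_n'\|.
\]

\begin{lemma}\label{lem:picard}
Under Assumptions~\ref{ass:pot}--\ref{ass:score}, the $k$-fold iterate $\Pm^k$ is $\theta_k$-Lipschitz for $D$. If also $\eta\beta_L\le\frac14$ and $\|\nabla U(x_0)\|\le G$, then for every $k\ge1$,
\begin{equation}\label{eq:R}
D\big(x^{(k)},x^{(k-1)}\big)^2\le\theta_{k-1}^2R,\qquad R=2N\gamma d+\tfrac{32}{9}(N\gamma)^2(\delta^2+G^2).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:single}
Let Assumptions~\ref{ass:pot}--\ref{ass:score} hold and let $\kappa\le\frac14$. Define $R$ by \eqref{eq:R} with $G^2=\FI(\mu_0\|\pi)+2\beta d$. Then, for all $N,K\ge1$, PiX-MC satisfies
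\begin{equation}\label{eq:main}
\big(\tfrac34-9\kappa^2\big)\aFI\le\frac{\KL(\mu_0\|\pi)}{T}+18\kappa^2\beta d+4\delta^2+5\beta^2\gamma d+5\beta^2\theta_{K-1}^2R .
\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:single}. Since $\kappa^2\le2\eta^2\beta_L^2+2\gamma^2\beta^2$ and $\theta_{K-1}^2\le q^{2K-2}$, Theorem~\ref{thm:single} gives \eqref{eq:target}. Appendix~\ref{app:constants} checks that it also gives the explicit constants of \cite{wei}, on the whole parameter range allowed there. The last term tends to zero as $K\to\infty$ even if $q\ge1$.

\subsection{Multi-Block and Annealed PiX-MC}

\paragraph{Algorithm formulation.}
Now let $T=M\tau$ with $\tau=N\gamma$. The multi-block sampler runs PiX-MC on $M$ consecutive blocks, starting each at the endpoint of the previous one. We allow node $n$ to use its own score $\Sm_n$, which satisfies Assumption~\ref{ass:score} with a common $L_\Sm$ and accuracy $\delta_n$. Put
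\[
\delta=\max_{n<MN}\delta_n,\qquad \bar\delta^{\,2}=\frac1{MN}\sum_{n<MN}\delta_n^2 .
\]
This includes the annealed sampler of \cite{wei}, where $\Sm_n$ is a network multiplied by a weight $\alpha_n\in[1,\alpha_0]$. Indeed, if the network is $\ell$-Lipschitz, $\varepsilon_n$-accurate and bounded by $R_\Sm$, as in \cite[Assumption~4]{wei}, we may take $L_\Sm=\alpha_0\ell$ and $\delta_n=\varepsilon_n+(\alpha_n-1)R_\Sm$.

\paragraph{Convergence analysis.}
Wei et al.\ assume that $\E|X_{m\tau}|^2\le C_x$ at every block start. This implies the next condition with their constant $G^2=2|\nabla U(0)|^2+2\beta^2C_x$.

\begin{assumption}\label{ass:stable}
$\|\nabla U(X_{m\tau})\|\le G$ for $m=0,\dots,M-1$.
\end{assumption}

\begin{theorem}\label{thm:multi}
Let Assumptions~\ref{ass:pot}--\ref{ass:stable} hold and let $\kappa\le\frac14$. Then the multi-block sampler satisfies \eqref{eq:main}, with $4\bar\delta^{\,2}$ in place of $4\delta^2$ and with $R$ given by \eqref{eq:R}.
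\end{theorem}

Under Assumption~\ref{ass:pot}, the posterior need not have a second moment, so a uniform moment bound is a real restriction. It can be dropped when $K$ is moderately large.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:pot}--\ref{ass:score} hold and let $\|\nabla U(x_0)\|<\infty$. Suppose that $\hat\kappa=\eta\beta_L+2\gamma\beta\le\frac14$ and $\theta_{K-1}+\theta_K\le\frac1{2N}$. Then, for every $M\ge1$,
\[
\big(\tfrac34-9\hat\kappa^2\big)\aFI\le\frac{\KL(\mu_0\|\pi)}{T}+18\hat\kappa^2\beta d+4\bar\delta^{\,2}+30\beta^2\gamma d .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:multi}. For $q\le1$, the condition on $K$ holds as soon as $(K-1)!\ge4N$.

\section{Conclusion}

The splitting and discretization errors of PiX-MC are both controlled by the applied drift, and so is the Picard residual after enough refinements. One linear inequality therefore gives the stationarity guarantees for all three variants. Lemma~\ref{lem:rel} applies equally to any other Langevin scheme whose drift error has this form.

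\appendix

\section{Tool Lemmas}\label{app:tools}

The first two lemmas are the standard inequalities of \cite{chewi} and \cite{vw,bal}. We prove them for completeness, without moment or extra smoothness conditions. Both proofs use the cutoff $\chi(x)=(1-|x|/\rho)_+$, which satisfies $|\nabla\chi|\le1/\rho$ and increases to $1$ as $\rho\to\infty$. Assumption~\ref{ass:pot} is in force.

\begin{lemma}\label{lem:grad}
For every law $\mu$, we have $\E_\mu|\nabla U|^2\le\FI(\mu\|\pi)+2\beta d$.
\end{lemma}

\begin{proof}
We may assume $\FI(\mu\|\pi)<\infty$. Let $g=\nabla U$ and $u=\nabla\log(p/\pi)$, so that $pg=pu-\nabla p$. Integrate this against $\chi^2g$, and use $\dv g\le\beta d$ almost everywhere:
\[
\E_\mu|\chi g|^2=\E_\mu\langle\chi g,\chi u+2\nabla\chi\rangle+\E_\mu[\chi^2\dv g]
\le\tfrac12\E_\mu|\chi g|^2+\tfrac12\E_\mu|\chi u+2\nabla\chi|^2+\beta d .
\]
Rearrange and let $\rho\to\infty$.
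\end{proof}

\begin{lemma}\label{lem:entropy}
Every Euler process satisfies $\frac34\aFI\le\KL(\mu_0\|\pi)/T+\|e\|_T^2$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite, so $\mu_0$ has a density $p_0$. Let $\varphi_h$ be the density of $\mathcal N(0,2hI)$. For $t=n\gamma+h$ inside a step, $X_t$ has the smooth positive density $p_t(x)=\E\,\varphi_h(x-X_{n\gamma}+hb_t)$. Differentiating under the expectation gives
\[
\partial_tp_t=\dv J_t,\qquad J_t(x)=\nabla p_t(x)+\E\big[b_t\,\varphi_h(x-X_{n\gamma}+hb_t)\big].
\]
The $L^1$ norms of $J_t$ and $\partial_tp_t$ are bounded for $h$ away from $0$. Also $\|p_t-p_{n\gamma}*\varphi_h\|_{L^1}\le\sqrt h\,\E|b_t|$. Hence $t\mapsto p_t$ is continuous in $L^1$ on all of $[0,T]$.

Fix $c>0$. Define $\phi$ by $\phi(1)=0$ and by letting $\phi'$ be the logarithm clipped to $[-c,c]$. Then $\phi$ is Lipschitz and $0\le\phi(v)\le v\log v-v+1$. So $H(t)=\int\phi(p_t/\pi)\,d\pi$ is continuous and nonnegative, and $H(0)\le\KL(\mu_0\|\pi)$. Inside each step, $H$ is locally absolutely continuous with $H'=\int\psi\dv J_t$, where $\psi=\phi'(p_t/\pi)$. At almost every point, $\nabla\psi$ is either $\nabla\log(p_t/\pi)$ or $0$. Therefore, with functions inside expectations evaluated at $X_t$,
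\begin{align*}
\int\chi\psi\dv J_t
&=-\E\big[\chi\langle\nabla\psi,\nabla\psi-e_t\rangle\big]-\int\psi\langle\nabla\chi,J_t\rangle\\
&\le-\tfrac34\E\big[\chi|\nabla\psi|^2\big]+\E|e_t|^2+\frac c\rho\|J_t\|_{L^1}.
\end{align*}
Letting $\rho\to\infty$ gives $H'\le-\frac34\E|\nabla\psi|^2+\E|e_t|^2$. Integrate over $[0,T]$ and let $c\to\infty$. The claim follows by monotone convergence, since $\E|\nabla\psi|^2$ increases to $\FI(\mu_t\|\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The proximal point $z=x-\eta\Tm(x)$ solves $z+\eta\nabla L(z)=x-\eta\Sm(x)$. Equivalently,
\[
\Tm(x)=\Sm(x)+\nabla L(z).
\]
Since $|z-x|=\eta|\Tm(x)|$, we get $|\Tm(x)-\nabla U(x)|\le\delta+\eta\beta_L|\Tm(x)|$, and \eqref{eq:drift} follows. The map $I+\eta\nabla L$ is $(1-\eta\alpha_L)$-strongly monotone, so $z$ is a $\frac{1+\eta L_\Sm}{1-\eta\alpha_L}$-Lipschitz function of $x$. The displayed identity now gives the constant $\Lambda$.
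\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
We may assume $\KL(\mu_0\|\pi)<\infty$. Then $\aFI<\infty$ by Lemma~\ref{lem:entropy}. By Lemma~\ref{lem:grad}, $\|b\|_T\le\|e\|_T+(\aFI+2\beta d)^{1/2}$. As $\kappa\le\frac14$, the hypothesis gives
\[
\tfrac34\|e\|_T\le\delta+\kappa\,(\aFI+2\beta d)^{1/2}+\beta s .
\]
Since $\frac14+\frac19+\frac15<(\frac34)^2$, Cauchy--Schwarz yields
\[
\|e\|_T^2\le4\delta^2+9\kappa^2(\aFI+2\beta d)+5\beta^2s^2 .
\]
Insert this in Lemma~\ref{lem:entropy}.
\end{proof}

\section{Proof for Single-Block PiX-MC}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
By \eqref{eq:picard}, $\|\Pm(z)_n-\Pm(z')_n\|\le\gamma\Lambda\sum_{i<n}\|z_i-z_i'\|$. Induction on $k$, using $\sum_{i<n}\binom ik=\binom n{k+1}$, gives
\[
\|\Pm^k(z)_n-\Pm^k(z')_n\|\le\binom nk(\gamma\Lambda)^kD(z,z')\le\theta_kD(z,z').
\]
It remains to show that $D(x^{(1)},x^{(0)})^2\le R$. Taking $x=x'=x_0$ in \eqref{eq:drift} gives $\|\Tm(x_0)\|\le\frac43(\delta+G)$. The two terms of $x^{(1)}_n-x_0=-\gamma\sum_{i<n}\Tm(x_0)+\sqrt2B_{n\gamma}$ are orthogonal in $L^2$. Hence
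\[
\|x_n^{(1)}-x_0\|^2\le\tfrac{16}9(N\gamma)^2(\delta+G)^2+2N\gamma d\le R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume $G<\infty$. Lemma~\ref{lem:grad} gives $\|\nabla U(x_0)\|\le G$, so Lemma~\ref{lem:picard} applies. In particular $\Tm(x_0)$ and $x_n^{(K-1)}-x_0$ are in $L^2$, and \eqref{eq:interp} is an Euler process.

For $t=n\gamma+h$, let $r_t=x^{(K)}_n-x^{(K-1)}_n$ and $w_t=r_t+\sqrt2(B_t-B_{n\gamma})$. Then
\[
X_t-x_n^{(K-1)}=-h\,b_t+w_t .
\]
Applying \eqref{eq:drift} with $x=x_n^{(K-1)}$ and $x'=X_t$ gives $|e_t|\le\delta+\kappa|b_t|+\beta|w_t|$, which is \eqref{eq:idea}. The Brownian increment is independent of $r_t$, so $\|w_t\|^2=\|r_t\|^2+2hd$. Since $h$ averages to $\gamma/2$,
\begin{equation}\label{eq:key}
\|e\|_T\le\delta+\kappa\|b\|_T+\beta\big(\gamma d+\|r\|_T^2\big)^{1/2}.
\end{equation}
Finally, $\|r\|_T^2\le\theta_{K-1}^2R$ by Lemma~\ref{lem:picard}. Apply Lemma~\ref{lem:rel} with $s^2=\gamma d+\theta_{K-1}^2R$.
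\end{proof}

\section{Proofs for Multi-Block and Annealed PiX-MC}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The proof of Lemma~\ref{lem:picard} uses only that the drift at each node satisfies Lemma~\ref{lem:drift}, and that the starting point is independent of the later Brownian increments. It therefore applies in every block. Defining $r_t$ block by block, we get $\|r\|_T^2\le\theta_{K-1}^2R$. On step $n$, the bound \eqref{eq:idea} holds with $\delta_n$, so \eqref{eq:key} holds with $\bar\delta$ in place of $\delta$. Apply Lemma~\ref{lem:rel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Lemma~\ref{lem:picard} and induction over the blocks show that $X_{m\tau}-x_0$, $\nabla U(X_{m\tau})$ and $b_t$ are in $L^2$. So $X$ is an Euler process, and \eqref{eq:key} holds with $\bar\delta$.

Fix a block, with time interval $I$ and Picard iterates $x^{(k)}$. Let $x^*$ be the sequential Euler trajectory with the same start and the same noise. It is a fixed point of $\Pm$, and $D_0=D(x^{(0)},x^*)$ is finite because the drifts are Lipschitz. Lemma~\ref{lem:picard} gives $D(x^{(k)},x^*)\le\theta_kD_0$. Since $\theta_K\le\frac12$, the triangle inequality gives $D_0\le2D(x^{(K)},x^{(0)})$. Hence, for $t\in I$,
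\[
\|r_t\|\le(\theta_{K-1}+\theta_K)D_0\le\frac1ND\big(x^{(K)},x^{(0)}\big)\le\frac1N\Big(\int_I\|b_s\|\,ds+\sqrt{2\tau d}\Big).
\]
The last step holds because $x^{(K)}$ consists of the values of $X$ at the grid points. Taking the root mean square over $[0,T]$ and using Cauchy--Schwarz on each block, we obtain $\|r\|_T\le\gamma\|b\|_T+\sqrt{2\gamma d}$. Now \eqref{eq:key} gives
\[
\|e\|_T\le\bar\delta+\hat\kappa\|b\|_T+\beta(1+\sqrt2)\sqrt{\gamma d}.
\]
Apply Lemma~\ref{lem:rel}, and note that $5(1+\sqrt2)^2<30$.
\end{proof}

\section{Recovering the Original Constants}\label{app:constants}

Put $a=\eta\beta_L$ and
\[
C=\frac{2\beta^2(1+9a^2)}{1-3a^2-18\gamma^2\beta^2},\qquad A_4=\frac{24a^2+18C\gamma^2}{1-3a^2}.
\]
The constant $C$ is written $\rho A_1$ in \cite{wei}. The detailed statements \cite[Theorems 4--6]{wei} assume that both denominators are positive and that $\eta\alpha_L<1$, $q<1$ and $A_4<\frac34$. With their constants expanded, all three conclusions read
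\begin{equation}\label{eq:orig}
\begin{aligned}
\big(\tfrac34-A_4\big)\aFI\le{}&\frac{\KL(\mu_0\|\pi)}{T}+2A_4\beta d+\frac{4+9C\gamma^2}{1-3a^2}\,\bar\delta^{\,2}+6C\gamma d\\
&+3Cq^{2K-2}\Big[2\tau d+\frac{3\tau^2(\delta^2+G^2)}{1-3a^2}\Big].
\end{aligned}
\end{equation}
In the single-block case, $\tau=T$, $\bar\delta=\delta$ and $G^2=\FI(\mu_0\|\pi)+2\beta d$.

Since $C\ge2\beta^2$, we have $A_4\ge24a^2+36\gamma^2\beta^2$. By Cauchy--Schwarz,
\[
\kappa^2\le\Big(\frac1{24}+\frac1{36}\Big)A_4=\frac5{72}A_4<\frac1{16}.
\]
So the hypotheses of \cite{wei} imply $\kappa<\frac14$ and $9\kappa^2\le A_4$. Moreover $5\beta^2\le6C$, $\theta_{K-1}\le q^{K-1}$, and
\[
5\beta^2R\le6\beta^2\big[2\tau d+3\tau^2(\delta^2+G^2)\big]\le3C\big[2\tau d+3\tau^2(\delta^2+G^2)\big].
\]
Thus Theorems~\ref{thm:single} and~\ref{thm:multi} imply \eqref{eq:orig} term by term.

\end{document}
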